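\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Exact Minimax $f$-Modeling of the Full Posterior with Unequal and Unknown Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the normal means problem with unequal and unknown variances, Zhao and Sugasawa (2026) showed that the marginal density of $(x_i,s_i^2)$ determines the whole posterior distribution through its moment generating function. We determine how accurately that posterior can be learned from $n$ units. Our first result inverts the marginal density explicitly by a Kontorovich--Lebedev transform. Our second result is that, near every prior, the minimax Wasserstein risk for the posterior is asymptotically $(\pi/2)^{3/2}\,\E(\sigma\mid x,s^2)/\sqrt{\log n}$. No smoothness, moment, support or independence condition is needed. With observed variances the constant is $\pi/2$, so $n$ units with estimated variances are worth $n^{2/\pi+o(1)}$ units with known ones, for any fixed degrees of freedom. For mixtures of conjugate priors with reliability $r$, the minimax rate for posterior probabilities is $n^{-\arcsin(r)/\pi+o(1)}$, whereas $n^{-r/2}$ is attainable with observed variances.
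\end{abstract}

\section{Introduction}

Since Robbins (1956), empirical Bayes analysis has rested on the observation that many parallel experiments reveal enough about a prior to imitate its Bayes rule. For normal observations with a known variance, Tweedie's formula gives the posterior mean from the marginal density (Efron, 2011), and this mean can be learned at a nearly parametric rate (Zhang, 1997; Jiang and Zhang, 2009). Working from the marginal density in this way is called $f$-modeling.

Often the variances differ between units and are themselves estimated, so that
\[
x_i\mid\theta_i,\sigma_i\sim N(\theta_i,\sigma_i^2),\qquad s_i^2\mid\theta_i,\sigma_i\sim\sigma_i^2\chi_k^2/k .
\]
Tweedie-type formulas for this model were obtained by Banerjee et al.\ (2020), Ho (2025) and Torres (2026), and Ho (2025) proved nearly parametric regret bounds for point estimation. Intervals and tests require the posterior distribution itself. The main theorem of Zhao and Sugasawa (2026, Theorem 2.1) addresses this need: for an arbitrary prior, it writes the posterior moment generating function (MGF) of $(\theta/\sigma^2,1/\sigma^2)$ in terms of the marginal density. This identifies the posterior, but does not say how an error in the marginal density affects it. A revised version of that paper proves, under a feasibility condition, that the reconstructed posterior quantiles are consistent. We know of no rate of convergence for the posterior distribution in this model.

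More is available when the variance is known. Dedecker and Michel (2013) found the order $(\log n)^{-1/2}$ for estimating the prior in Wasserstein distance under moment conditions. Xie (2026) obtained logarithmic minimax rates for posterior quantiles over Sobolev classes, and Kim and Sen (2026) obtained optimal polynomial exponents for the posterior density when the prior is a normal location mixture. These analyses rely on knowing the error distribution of each unit. For unknown variances, McIntyre and Stefanski (2011) constructed an estimator of the density of $\theta$ by unbiased estimation from replicates.

The main contribution of this paper is a sharp quantitative form of the theorem of Zhao and Sugasawa, in the same generality. Near every joint prior of $(\theta,\sigma)$, the minimax Wasserstein risk for the posterior at $(x,s^2)$ is asymptotically
\[
\Big(\frac{\pi}{2}\Big)^{3/2}\,\frac{\E(\sigma\mid x,s^2)}{\sqrt{\log n}} .
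\]
An $f$-modeling estimator comes arbitrarily close to this constant. We also obtain the exact asymptotic modulus of continuity of the map from marginal densities to posteriors. If the $\sigma_i$ are observed, the constant drops to $\pi/2$. Thus the cost of estimating the variances is exactly a factor $\sqrt{\pi/2}$, whatever the fixed value of $k$. For mixtures of conjugate priors the rate is polynomial, and the cost appears in the exponent, which we also determine.

Several ingredients are classical: the Kontorovich--Lebedev transform, the best band-limited approximation of a step function (Vaaler, 1985), monotone rearrangement (Chernozhukov et al., 2010) and tempering of a denominator (Zhang, 1997). That a dominating bias can give exact constants in deconvolution is familiar from Butucea and Tsybakov (2004). Arcsine exponents occur in the extrapolation of Laplace transforms (Brown and Grabovsky, 2024). The new steps are to diagonalize the unknown-variance model with this transform, and to use the turning point of its eigenfunctions both to build an estimator and to build indistinguishable priors.

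Section~\ref{sec:model} gives the inversion formula. Section~\ref{sec:post} constructs the estimator and states its optimality. Section~\ref{sec:conj} treats intervals and tests under mixtures of conjugate priors, and Section~\ref{sec:end} discusses limitations. All proofs are in the Supplementary Material that follows the text.

\section{Model and Inversion of the Marginal Density}\label{sec:model}

Fix an integer $k\ge1$. Let $(\theta_i,\sigma_i)$, $i=1,\dots,n$, be independent draws from an arbitrary prior $G$ on $\R\times(0,\infty)$. Given these, we observe independent variables
\begin{equation}\label{eq:model}
x_i\sim N(\theta_i,\sigma_i^2),\qquad s_i^2\sim\sigma_i^2\chi_k^2/k .
\end{equation}
With a normalizing constant $C_k$, the likelihood of one unit is
\[
p(x,s^2\mid\theta,\sigma)=C_k\,s^{k-2}\sigma^{-(k+1)}\exp\Big\{-\frac{(x-\theta)^2+ks^2}{2\sigma^2}\Big\},
\]
and the marginal density is $f_G=\int p\,dG$.

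For $\nu,y>0$, let $K_{i\nu}(y)=\int_0^\infty e^{-y\cosh u}\cos(\nu u)\,du$ be the modified Bessel function of imaginary order. Put
\[
e_\nu(y)=c_\nu K_{i\nu}(y),\qquad c_\nu=\frac{(2\nu\sinh\pi\nu)^{1/2}}{\pi},\qquad
\varphi^\sharp(\nu)=\int_0^\infty\varphi(y)e_\nu(y)\frac{dy}{y}.
\]
The map $\varphi\mapsto\varphi^\sharp$ is the Kontorovich--Lebedev transform. Let $B$ have the ${\rm Beta}(1/2,(k-1)/2)$ distribution, with $B=1$ if $k=1$. For $t\ne0$ define the known function
\[
\psi_{t,\nu}(x,s^2)=e^{itx}(\cosh\pi\nu)^{1/2}\;\E_B\,e_{2\nu}\big(|t|\sqrt{2kBs^2}\big).
\]
Let $\mathcal S$ consist of the smooth functions $h(\theta,\sigma)$ that vanish for $\sigma$ outside a compact subset of $(0,\infty)$ and that, with all their derivatives, decrease rapidly in $\theta$, uniformly in $\sigma$. For $h\in\mathcal S$ set
\[
\tilde h(t,\nu)=2\iint h(\theta,\sigma)\,e^{-it\theta}e_\nu(\sigma^2t^2/2)\,\frac{d\theta\,d\sigma}{\sigma}.
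\]

\begin{theorem}\label{thm:inv}
Under model \eqref{eq:model}, the following hold for every prior $G$.
\begin{enumerate}
\item We have $|\psi_{t,\nu}|\le(1+2\nu)e^{\pi\nu/2}$ and
\[
\Psi_G(t,\nu):=\iint\psi_{t,\nu}f_G\,dx\,ds^2=\int e^{it\theta}e_\nu(\sigma^2t^2/2)\,dG .
\]
\item For $h\in\mathcal S$, with absolute convergence,
\begin{equation}\label{eq:inv}
\int h\,dG=\frac1{2\pi}\int_\R\int_0^\infty\tilde h(t,\nu)\Psi_G(t,\nu)\,d\nu\,dt .
\end{equation}
\end{enumerate}
\end{theorem}

Applying \eqref{eq:inv} to $h\,p(x,s^2\mid\cdot)/f_G(x,s^2)$ gives the posterior expectation of any smooth compactly supported $h$ directly from $f_G$. No MGF has to be inverted.

The theorem also explains the constants below. A sample average estimates $\Psi_G(t,\nu)$ accurately for $\nu$ up to about $(\log n)/\pi$. The function $e_\nu(y)$ oscillates for $y<\nu$ and decays quickly for $y>\nu$. This suggests that, at noise level $\sigma$, the recoverable frequencies in $\theta$ are those with $\sigma^2t^2<(2/\pi)\log n$. With known variances the corresponding range is $\sigma^2t^2<\log n$.

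\section{Posterior Approximation under an Arbitrary Prior}\label{sec:post}

Fix a point $(x,s^2)$ with $s^2>0$. Let $\Pi_G$ be the posterior law of $(\theta,\sigma)$ at this point, let $\Pi_G^\theta$ be its first marginal, and write
\[
\bar\sigma_G=\E_G(\sigma\mid x,s^2),\qquad m_G=k^{(k+1)/2}s^3f_G(x,s^2)/C_k .
\]
The loss is the Euclidean Wasserstein distance $W(P,Q)=\sup\int h\,d(P-Q)$, where $h$ ranges over $1$-Lipschitz functions. On the real line, $W$ is the $L^1$ distance between distribution functions, and also between quantile functions. It therefore measures the error in the endpoints of credible intervals, averaged over levels.

We subtract $x$ from all locations and divide all locations and scales by $\sqrt k\,s$. Estimators are defined on this scale and then transformed back. So we may take $x=0$ and $ks^2=1$, in which case
\[
d\Pi_G=\frac{\ell\,dG}{m_G},\qquad m_G=\int\ell\,dG,\qquad
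\ell(\theta,\sigma)=\sigma^{-(k+1)}\exp\Big(-\frac{1+\theta^2}{2\sigma^2}\Big).
\]
The function $(1+\theta^2+\sigma^2)\ell$ is bounded. Hence $m_G$ and $\bar\sigma_G$ are finite, positive and weakly continuous in $G$.

\subsection{Estimation of the posterior distribution}

Fix $\epsilon\in(0,1/2)$. Let $\omega$ be an even real kernel whose Fourier transform $\kappa$ is smooth, vanishes outside $[-1,1]$ and equals $1$ near $0$, and for which
\begin{equation}\label{eq:gamma}
\gamma:=\int\Big|I(u\ge0)-\int_{-\infty}^u\omega\Big|\,du\le(1+\epsilon)\frac\pi2 .
\end{equation}
Lemma~\ref{lem:kernel} provides such a kernel. Let $J$ be a smooth probability density supported in $[-1,1]$, write $J_b=b^{-1}J(\cdot/b)$, and set
\[
N=\frac{1-\epsilon}{\pi}\log n,\qquad T=\{2(1-\epsilon)N\}^{1/2},\qquad b=N^{-3/4},\qquad\rho=(\log n)^{-1/8}.
\]

We first estimate a smoothed, unnormalized posterior density of $(\theta,\log\sigma)$. Define
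\[
h_{z,v}(\theta,\sigma)=\ell(z,\sigma)\,\frac T\sigma\,\omega\Big(\frac{T(z-\theta)}\sigma\Big)J_b(v-\log\sigma),
\]
\begin{equation}\label{eq:qhat}
\hat q(z,v)=\frac1{2\pi}\int_\R\int_0^N\tilde h_{z,v}(t,\nu)\Big\{\frac1n\sum_{i=1}^n\psi_{t,\nu}(x_i,s_i^2)\Big\}d\nu\,dt .
\end{equation}
The bandwidth in $\theta$ is proportional to the latent $\sigma$.

The function $\hat q$ is real but can be negative, so we rearrange it for each $v$. Put $\hat F_v(z)=\int_{-\infty}^z\hat q(u,v)\,du$ and $\hat m(v)=\hat F_v(\infty)$, and let
\begin{equation}\label{eq:rearr}
\hat Q_v(\alpha)=\int\big[I\{\hat F_v(z)<\alpha\}-I(z<0)\big]dz,\qquad0<\alpha<\hat m(v).
\end{equation}
Let $\hat P$ be the image of Lebesgue measure on $\{(\alpha,v):0<\alpha<\hat m(v)\}$ under $(\alpha,v)\mapsto(\hat Q_v(\alpha),e^v)$, and let $\hat M$ be its total mass. The estimator is the probability measure
\[
\hat\Pi=\frac{\hat P}{\hat M\vee\rho}+\Big(1-\frac{\hat M}{\hat M\vee\rho}\Big)\delta_{(0,1)} .
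\]

\subsection{Risk bound and optimality}

\begin{theorem}\label{thm:upper}
There are $C$ and $n_0$, depending only on $k$, $\epsilon$, $\omega$ and $J$, with the following property. For all $n\ge n_0$, all $(x,s^2)$ and all priors $G$ with $m_G\ge(\log n)^{-1/8}$,
\[
\E_G\,W(\hat\Pi,\Pi_G)\le\frac{1+\epsilon}{1-\epsilon}\Big(\frac\pi2\Big)^{3/2}\frac{\bar\sigma_G}{\sqrt{\log n}}+\frac{Cs}{(\log n)^{5/8}} .
\]
\end{theorem}

Every fixed prior satisfies the condition on $m_G$ for large $n$. To show that the leading constant cannot be lowered anywhere, fix a prior $G_0$ and let $\mathcal U_\delta$ be the open L\'evy--Prokhorov ball of radius $\delta$ about it. Define
\[
R_n(\delta)=\inf_{\check\Pi}\sup_{G\in\mathcal U_\delta}\E_G\,W(\check\Pi,\Pi_G),
\]
where the infimum is over all estimators based on $(x_i,s_i^2)_{i\le n}$. Let $R_n^\circ(\delta)$ be the same quantity when the estimator may also use $\sigma_1,\dots,\sigma_n$. We write $\operatorname{Lim}_n r_n(\delta)=c$ if both $\liminf_nr_n(\delta)$ and $\limsup_nr_n(\delta)$ tend to $c$ as $\delta\downarrow0$.

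\begin{theorem}\label{thm:main}
For every $k\ge1$, every $(x,s^2)$ and every prior $G_0$,
\[
\operatorname{Lim}_n\sqrt{\log n}\,R_n(\delta)=\Big(\frac\pi2\Big)^{3/2}\bar\sigma_{G_0},\qquad
\operatorname{Lim}_n\sqrt{\log n}\,R_n^\circ(\delta)=\frac\pi2\,\bar\sigma_{G_0}.
\]
Both statements remain true when the target is $\Pi_G^\theta$.
\end{theorem}

The second risk at sample size $n^{2/\pi}$ is asymptotically the first risk at sample size $n$. This loss occurs even in the neighborhood of a homoscedastic prior.

\begin{remark}
For a unit in the sample, Theorem~\ref{thm:upper} applies conditionally on its data, with $\hat\Pi$ computed from the other units. Those units may have different known, nonrandom degrees of freedom, because neither the bound nor the expectation in part 1 of Theorem~\ref{thm:inv} depends on $k$.
\end{remark}

\subsection{Stability of the posterior}

The MGF representation shows that equal marginal densities give equal posteriors. The next result is the sharp stable version of that statement. Write $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and
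\[
\Omega_\varepsilon(\delta)=\sup\{W(\Pi_G,\Pi_{G'}):G,G'\in\mathcal U_\delta,\ d_H(f_G,f_{G'})\le\varepsilon\}.
\]

\begin{corollary}\label{cor:mod}
For every prior $G_0$, with $\varepsilon\downarrow0$ in place of $n\to\infty$,
\[
\operatorname{Lim}_\varepsilon\sqrt{\log(1/\varepsilon)}\;\Omega_\varepsilon(\delta)=\frac{\pi^{3/2}}2\,\bar\sigma_{G_0}.
\]
\end{corollary}

\section{Intervals and Tests under Mixtures of Conjugate Priors}\label{sec:conj}

Coverage probabilities and posterior null probabilities are controlled by total variation, $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Estimation in this distance needs some smoothness in $\theta$. For a known $a>0$, let $\mathcal G_a$ be the class of priors of the form
\[
\theta\mid\xi,\sigma\sim N(\xi,a\sigma^2),\qquad(\xi,\sigma)\sim H,
\]
with $H$ arbitrary. It contains the conjugate normal--inverse-gamma priors with variance ratio at least $a$, and all mixtures of them. It is an unknown-variance counterpart of the model of Kim and Sen (2026). Define the reliability $r$ and an angle $\beta$ by
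\[
r=\frac a{1+a},\qquad\beta=\arcsin r\in(0,\pi/2).
\]

The pair $(x_i,(1+a)s_i^2)$ follows model \eqref{eq:model} with parameters $(\xi_i,\sqrt{1+a}\,\sigma_i)$. On the standardized scale of Section~\ref{sec:post}, take $N=(\log n)/\pi$ and put
\[
\varphi_{z,t}(y)=e^{-ry}\,\ell\Big(z,\Big\{\frac{2y}{(1+a)t^2}\Big\}^{1/2}\Big),
\]
\[
\hat q(z)=\frac1{2\pi}\int_\R\int_0^Ne^{-itz}\varphi_{z,t}^\sharp(\nu)\Big\{\frac1n\sum_{i=1}^n\psi_{t,\nu}(x_i,(1+a)s_i^2)\Big\}d\nu\,dt .
\]
Let $\hat\Pi_a$ have density proportional to the positive part $\hat q_+$. If $\hat q_+=0$, let it be any fixed law.

\begin{theorem}\label{thm:conj}
Fix $k\ge1$, $a>0$ and $(x,s^2)$. Below, $C$ depends only on $k$ and $a$.
\begin{enumerate}
\item For all $n\ge2$ and $G\in\mathcal G_a$,
\[
\E_G\,d_{TV}(\hat\Pi_a,\Pi_G^\theta)\le C\,m_G^{-1}(\log n)^{3/2}\,n^{-\beta/\pi}.
\]
\item Let $G_0\in\mathcal G_a$ and $\delta>0$, and let $\Theta_0\subset\R$ be a bounded Borel set of positive Lebesgue measure. Then, with the infimum over all estimators,
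\[
\inf_{\check P}\ \sup_{G\in\mathcal G_a:\ d_{TV}(G,G_0)\le\delta}\E_G\big|\check P-\Pi_G^\theta(\Theta_0)\big|\ge n^{-\beta/\pi-o(1)}.
\]
\item If the $\sigma_i$ are observed, some estimator of $\Pi^\theta_G$ has total variation risk at most $Cm_G^{-1}n^{-r/2}$ for all $n\ge2$ and $G\in\mathcal G_a$.
\end{enumerate}
\end{theorem}

Part 1 bounds the expected error in the posterior coverage of any credible set computed from $\hat\Pi_a$. It does the same for all posterior null probabilities at once. Part 2 shows that the exponent is optimal even for a single null region, such as an interval around zero. Part 3 is the usual Fourier deconvolution bound, included for comparison. Since $\arcsin r<\pi r/2$, unknown variances cost a power of $n$. For $a=1$ the two exponents are $1/6$ and $1/4$.

\section{Concluding Remarks}\label{sec:end}

With unequal and unknown variances, $f$-modeling recovers the full posterior as accurately as any method can, down to the leading constant. The price of estimating the variances is a factor $\sqrt{\pi/2}$ for arbitrary priors and a smaller exponent for mixtures of conjugate priors.

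The results have limits. They are asymptotic in $\log n$ with $k$ fixed, and we make no claim about performance in moderate samples. The least favorable priors put a small mass on large variances, so a known upper bound on $\sigma$ might change the constant and the exponent. In Theorem~\ref{thm:conj}, $a$ is known and the bounds match only up to a factor $n^{o(1)}$. Adaptation to $a$, and the transition to known variances when $k$ grows with $n$, are left open.

\section*{Supplementary Material}

We work on the standardized scale throughout. The standardization is a homeomorphism of the space of priors, so it does not affect the limits in $\delta$. The positive constants $C$ and $c$ may change from line to line. We write $\mathcal Fg(t)=\int e^{it\theta}g(\theta)\,d\theta$ and $D=y\,d/dy$.

\subsection*{S1\quad Bessel functions and proof of Theorem~\ref{thm:inv}}

We use four classical facts.

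\begin{itemize}
\item[(K1)] (DLMF, \S10.45.) We have $D^2e_\nu=(y^2-\nu^2)e_\nu$, and $e_\nu(y)\to0$ as $y\to\infty$. As $y\to0$, $e_\nu(y)=\sqrt{2/\pi}\sin(\nu\log y+\text{const})+O(y^2)$, and $D$ may be applied to this expansion.
\item[(K2)] (Yakubovich, 1996, Chapter 2.) The map $\varphi\mapsto\varphi^\sharp$ is unitary from $L^2(dy/y)$ to $L^2(d\nu)$. In particular $\varphi(y)=\int_0^\infty\varphi^\sharp(\nu)e_\nu(y)\,d\nu$ in the $L^2$ sense.
\item[(K3)] (Gradshteyn and Ryzhik, 2007, 6.611.3.) The Laplace transform $L_\nu(\lambda)=\int_0^\infty e^{-\lambda y}e_\nu(y)\,dy$ satisfies, for $u>0$ and $0<\alpha<\pi/2$,
\[
L_\nu(\cosh u)=\Big(\frac{2\nu}{\sinh\pi\nu}\Big)^{1/2}\frac{\sin\nu u}{\sinh u},\qquad
L_\nu(\cos\alpha)=\Big(\frac{2\nu}{\sinh\pi\nu}\Big)^{1/2}\frac{\sinh\nu\alpha}{\sin\alpha}.
\]
\item[(K4)] (Gradshteyn and Ryzhik, 2007, 6.618.3.) If $Z\sim N(0,1)$, then
\[
\E K_{2i\nu}(2\sqrt y\,|Z|)=\frac{e^yK_{i\nu}(y)}{2\cosh\pi\nu}.
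\]
\end{itemize}

By (K3),
\begin{equation}\label{eq:L}
|L_\nu(\lambda)|\le L_\nu(1)\le C\nu^{3/2}e^{-\pi\nu/2}\qquad(\lambda\ge1,\ \nu\ge1).
\end{equation}

\begin{lemma}\label{lem:bessel}
Let $0<\epsilon<1$ and $N\ge1$.
\begin{enumerate}
\item[(a)] $|e_\nu(y)|\le1+\nu$ for all $\nu,y>0$.
\item[(b)] If $\nu\le N$ and $y\ge(1+\epsilon)N$, then $|e_\nu(y)|\le2N\{(1+\epsilon)N/y\}^{\sqrt\epsilon N}$. Consequently, for each $j$ and large $N$, $\sup_{\nu\le N}\int(1+y)^j|e_\nu(y)|\,dy\le C_jN^{j+2}$.
\item[(c)] Let $\varphi$ be smooth with compact support in $(0,(1-\epsilon)N]$, and put $\|\varphi\|_j=\sum_{i\le j}\int|D^i\varphi|\,dy/y$. Then $|\varphi^\sharp(\nu)|\le C_{j,\epsilon}\,\nu^{1-2j}\|\varphi\|_{2j}$ for $\nu\ge N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(v)=e_\nu(e^v)$, so that $g''=(e^{2v}-\nu^2)g$.

(a) The energy $g'^2+(\nu^2-e^{2v})g^2$ has derivative $-2e^{2v}g^2$ and tends to $2\nu^2/\pi$ at $-\infty$. Hence $g^2\le8/(3\pi)<1$ for $e^v\le\nu/2$, and $|g'|\le\nu$ for $e^v\le\nu$. This gives the bound for $y\le\nu$. For $e^v\ge\nu$, the function $g^2$ is convex and tends to zero, so it is nonincreasing.

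(b) For $v\ge v_0=\log\{(1+\epsilon)N\}$ we have $(g^2)''\ge4\epsilon N^2g^2$. The maximum principle gives $g(v)^2\le g(v_0)^2\exp\{-2\sqrt\epsilon N(v-v_0)\}$. Both claims now follow from (a).

(c) On the support of $\varphi$ we have $e_\nu=-D^2e_\nu/(\nu^2-y^2)$. Integrating by parts twice, we may replace $\varphi$ by $-D^2\{\varphi/(\nu^2-y^2)\}$ without changing $\varphi^\sharp(\nu)$. On this support, $|D^i(\nu^2-y^2)^{-1}|\le C_{i,\epsilon}\nu^{-2}$. Repeat the replacement $j$ times and use (a).
\end{proof}

By (a), the inversion in (K2) holds at every point when $\varphi$ is continuous, belongs to $L^1\cap L^2(dy/y)$, and satisfies $\int(1+\nu)|\varphi^\sharp|\,d\nu<\infty$. These conditions hold in every use below.

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
The bound on $\psi_{t,\nu}$ follows from Lemma~\ref{lem:bessel}(a). Given $(\theta,\sigma)$, the variable $kBs^2$ has the law of $\sigma^2Z^2$ and is independent of $x$. Put $y=\sigma^2t^2/2$. Then $\E e^{itx}=e^{it\theta-y}$. Since $c_{2\nu}=2c_\nu(\cosh\pi\nu)^{1/2}$, (K4) gives $\E(\psi_{t,\nu}\mid\theta,\sigma)=e^{it\theta}e_\nu(y)$. This proves part 1.

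The operators $-\partial_\theta^2$ and $\{\sigma^4\partial_\theta^4-(\sigma\partial_\sigma)^2\}/4$ preserve $\mathcal S$ and are symmetric for $d\theta\,d\sigma/\sigma$. By (K1), they multiply $e^{-it\theta}e_\nu(\sigma^2t^2/2)$ by $t^2$ and $\nu^2$, respectively. So $\tilde h$ decreases faster than any power of $|t|+\nu$. Fourier inversion and (K2) give
\[
h(\theta,\sigma)=\frac1{2\pi}\iint\tilde h(t,\nu)e^{it\theta}e_\nu(\sigma^2t^2/2)\,d\nu\,dt .
\]
Integrating against $G$ proves part 2.
\end{proof}

\subsection*{S2\quad Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:kernel}
A kernel $\omega$ with the properties required in Section~\ref{sec:post} exists.
\end{lemma}

\begin{proof}
There is a real entire function $S$ of exponential type at most $1$, with $S-1/2$ odd, such that $\int|S(u)-I(u\ge0)|\,du=\pi/2$. It is obtained by rescaling the best $L^1$ approximation of the sign function (Vaaler, 1985). Let $\omega_1$ have all the required properties except \eqref{eq:gamma}, and put $S_1(u)=\int_{-\infty}^u\omega_1$. Then $S-S_1$ is odd and integrable, with spectrum in $[-1,1]$.

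Dilate $S-S_1$ slightly, and multiply it by $\omega_1(\delta\,\cdot)/\omega_1(0)$, where we choose $\omega_1$ with $\omega_1(0)\neq0$ and take $\delta$ small. This approximates $S-S_1$ in $L^1$ by an odd Schwartz function $g$ with spectrum in $[-1,1]$. As $\int g=0$, the convolution of $g$ with $\delta'\omega_1(\delta'\cdot)$ tends to zero in $L^1$ when $\delta'\to0$. Subtracting this convolution gives an odd Schwartz approximation $g_1$ whose Fourier transform also vanishes near zero. Take $\omega=\omega_1+g_1'$.
\end{proof}

\paragraph{Step 1: estimation error.}
Let $q(z,v)=\int h_{z,v}\,dG$. We have $\tilde h_{z,v}(t,\nu)=e^{-itz}\varphi^\sharp(\nu)$, where $\varphi$ is the function
\begin{equation}\label{eq:phi}
\ell(z,\sigma)\,\kappa(\sigma t/T)\,J_b(v-\log\sigma)
\end{equation}
written in the variable $y=\sigma^2t^2/2$. It is compactly supported in $(0,(1-\epsilon)N]$, and $|\log\sigma-v|\le1$ on its support. Since $D=\sigma\partial_\sigma/2$,
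\[
\|\varphi\|_j\le C_jb^{-j}\Lambda(z,v)\,I(|t|\le Te^{1-v}),\qquad
\Lambda(z,v)=e^{-(k+1)v}\exp\{-c(1+z^2)e^{-2v}\}.
\]
Compare \eqref{eq:qhat} with \eqref{eq:inv}. For $\nu\le N$, we have $|\varphi^\sharp(\nu)|\le(1+\nu)\|\varphi\|_0$, and the sample average has mean absolute error at most $(1+2\nu)n^{-\epsilon/2}$. For $\nu>N$, use $|\Psi_G|\le1+\nu$ and Lemma~\ref{lem:bessel}(c) with $j=11$. We obtain
\[
\E|\hat q(z,v)-q(z,v)|\le CTe^{-v}\Lambda(z,v)\big(N^3n^{-\epsilon/2}+b^{-22}N^{-19}\big)\le CN^{-2}e^{-v}\Lambda(z,v).
\]
The function $(1+|z|+e^v)e^{-v}\Lambda$ is integrable over $\R^2$ because $k\ge1$. Therefore, uniformly in $G$,
\begin{equation}\label{eq:R}
\E R\le CN^{-2},\qquad R:=\iint(1+|z|+e^v)|\hat q-q|\,dz\,dv .
\end{equation}

\paragraph{Step 2: smoothing error.}
For a signed measure $\mu$ on $\R$, let $\|\mu\|$ be the supremum of $\int h\,d\mu$ over $1$-Lipschitz $h$ with $h(0)=0$. If $\mu(\R)=0$, then $\|\mu\|=\int|\mu(-\infty,z]|\,dz$.

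Fix $(\theta,\sigma)$ and let $\mu(dz)=\ell(z,\sigma)(T/\sigma)\omega\{T(z-\theta)/\sigma\}\,dz$. Write $\ell(z,\sigma)=\ell(0,\sigma)g(z/\sigma)$ with $g(u)=e^{-u^2/2}$. The Fourier transform of $g*\{T\omega(T\cdot)\}-g$ is $\sqrt{2\pi}\,e^{-t^2/2}\{\kappa(t/T)-1\}$. This function and its derivative have $L^1$ norm $O(e^{-cT^2})$, so
\begin{equation}\label{eq:mass}
(1+|\theta|/\sigma)\,|\mu(\R)-\ell(\theta,\sigma)|\le C\ell(0,\sigma)N^{-2}.
\end{equation}
For $1$-Lipschitz $h$, integration by parts gives
\[
\Big|\int\{h(\theta+\sigma u/T)-h(\theta)\}\omega(u)\,du\Big|\le\frac{\gamma\sigma}T .
\]
Also $|\ell(\theta+\sigma u/T,\sigma)-\ell(\theta,\sigma)|\le\ell(0,\sigma)|u|/T$. Together with \eqref{eq:mass} and $\int u^2|\omega|<\infty$, these bounds yield
\[
\|\mu-\ell(\theta,\sigma)\delta_\theta\|\le\frac{\gamma\sigma}T\ell(\theta,\sigma)+\frac{C\sigma\ell(0,\sigma)}N .
\]

Let $P_v$ be the $\theta$-marginal of the positive measure $\ell\,J_b(v-\log\sigma)\,dG$, and let $m(v)$ be its mass. Put $A_G=\gamma m_G\bar\sigma_G/T$. Integrate the last bounds against $J_b(v-\log\sigma)\,dG\,dv$. Since $(1+\sigma)\ell(0,\sigma)$ is bounded, we get
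\begin{equation}\label{eq:slices}
\int\|\hat q(z,v)dz-P_v\|\,dv\le A_G+\frac CN+R,\qquad
R':=\int(1+e^v)|\hat m-m|\,dv\le R+\frac C{N^2}.
\end{equation}

\paragraph{Step 3: rearrangement.}
Define a positive measure $P_v'$ of mass $\hat m(v)_+$ by
\[
P_v'=\begin{cases}P_v+\{\hat m(v)_+-m(v)\}\delta_0,&\hat m(v)_+\ge m(v),\\ \{\hat m(v)_+/m(v)\}P_v,&\text{otherwise.}\end{cases}
\]
In the first case $\|P_v'-P_v\|=0$. In the second, the Cauchy--Schwarz inequality gives $\|P_v'-P_v\|^2\le|\hat m(v)-m(v)|\int\theta^2dP_v$. As $\int\theta^2\ell\,dG\le C$, it follows that $\int\|P_v'-P_v\|\,dv\le C\sqrt{R'}$.

Let $\hat P_v$ be the image of Lebesgue measure on $(0,\hat m(v)_+)$ under $\hat Q_v$. If $\hat m(v)\le0$, then $\hat P_v=P_v'=0$. Otherwise, let $F_v$ be the distribution function of $P_v'$. Its quantile function $Q_v$ is given by \eqref{eq:rearr} with $F_v$ in place of $\hat F_v$. By Fubini's theorem,
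\[
\|\hat P_v-P_v'\|\le\int_0^{\hat m(v)}|\hat Q_v-Q_v|\,d\alpha\le\int|\hat F_v-F_v|\,dz=\|\hat q(z,v)dz-P_v'\|.
\]
Hence \eqref{eq:slices} gives $\int\|\hat P_v-P_v\|\,dv\le A_G+C(N^{-1}+R+\sqrt{R'})$.

\paragraph{Step 4: normalization.}
Let $h(\theta,\sigma)$ be $1$-Lipschitz with $h(0,1)=0$. Split $h(\theta,e^v)$ into $h(\theta,e^v)-h(0,e^v)$ and $h(0,e^v)$. Step 3 controls the first part, and $R'$ controls the second because $|h(0,e^v)|\le1+e^v$. Moreover,
\[
\Big|\iint h(\theta,e^v)P_v(d\theta)\,dv-\int h\ell\,dG\Big|\le(e^b-1)\int\sigma\ell\,dG\le Cb .
\]
Thus $|\int h\,d\hat P-\int h\ell\,dG|\le A_G+R''$, where $R''$ does not depend on $h$ and $\E R''\le CN^{-3/4}$.

We have $|\hat M-m_G|\le R'$. If $m_G\ge\rho$, then $|(\hat M\vee\rho)^{-1}-m_G^{-1}|\le R'/\rho^2$. Both $A_G$ and $|\int h\ell\,dG|$ are bounded, so
\[
W(\hat\Pi,\Pi_G)\le\frac{\gamma\bar\sigma_G}T+\frac{R''}\rho+\frac{CR'}{\rho^2}.
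\]
Take expectations, and use \eqref{eq:gamma} and $T=(1-\epsilon)\sqrt{(2/\pi)\log n}$. Returning to the original scale multiplies distances by $\sqrt k\,s$. This proves the theorem. \qed

\subsection*{S3\quad Least favorable priors}

For a signed measure $\Delta$ and $(t,w)\in\R\times\R^k$, put
\[
\Phi_\Delta(t,w)=\int\exp\{it\theta-\sigma^2(t^2+|w|^2)/2\}\,d\Delta .
\]
Let $G_*$ be the prior under which $\theta=0$ and $\sigma^{-2}\sim\chi_1^2$. In this subsection $N\to\infty$ is a free parameter.

\begin{lemma}\label{lem:hell}
Let $G_N^\pm$ be priors with $G_N^+\ge cG_*$, and put $\Delta_N=G_N^+-G_N^-$. Suppose that $\int(|\theta|+\sigma)^j\,d|\Delta_N|\le e^{o(N)}$ for every $j$. Suppose also that, for some $\alpha>0$ and uniformly in $(t,w)$,
\[
|\Phi_{\Delta_N}(t,w)|\le e^{-\alpha N+o(N)}e^{-c(t^2+|w|^2)}.
\]
Then $d_H(f_{G_N^+},f_{G_N^-})\le e^{-\alpha N+o(N)}$. The same bound holds for $|f_{G_N^+}-f_{G_N^-}|$ at any fixed point.
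\end{lemma}

\begin{proof}
Realize $(x,ks^2)$ as $(Y_0,Y_1^2+\dots+Y_k^2)$, where $Y\sim N((\theta,0,\dots,0),\sigma^2I_{k+1})$. Let $p_\pm$ be the marginal densities of $Y$. The Fourier transform of $p_+-p_-$ is $\Phi_{\Delta_N}$, so the $L^2$ and supremum norms of $p_+-p_-$ are at most $e^{-\alpha N+o(N)}$. This gives the pointwise claim.

Under $G_*$ the vector $Y$ is multivariate Cauchy, so $p_+(y)\ge c(1+|y|)^{-k-2}$. For $\eta>0$,
\begin{align*}
d_H^2(p_+,p_-)&\le\int_{|y|\le e^{\eta N}}\frac{(p_+-p_-)^2}{p_+}+\int_{|y|>e^{\eta N}}|p_+-p_-|\\
&\le e^{(k+2)\eta N-2\alpha N+o(N)}+e^{-j\eta N+o(N)}.
\end{align*}
Take $j>2\alpha/\eta$, and note that $\eta$ is arbitrary. Passing from $Y$ to $(x,s^2)$ cannot increase $d_H$.
\end{proof}

The next lemma is the source of the loss from unknown variances. An atom beyond the turning point can be imitated, on the observable range of the Laplace transform, by a signed measure of negligible mass.

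\begin{lemma}\label{lem:hide}
Fix $\eta\in(0,1)$ and let $y_0=(1+2\eta)N$. There are signed measures $\Gamma_N$ on $(0,\infty)$ such that, for each $j$ and large $N$,
\[
\int(1+y)^j\,d|\Gamma_N|\le e^{-cN},\qquad
\sup_{\lambda\ge1}\Big|e^{-\lambda y_0}-\int e^{-\lambda y}\,d\Gamma_N\Big|\le CN^{3/2}e^{-\pi N/2}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma_N$ have Lebesgue density $y_0^{-1}\int_0^Ne_\nu(y_0)e_\nu(y)\,d\nu$. By Lemma~\ref{lem:bessel}(b) with $\epsilon=\eta$, $\sup_{\nu\le N}|e_\nu(y_0)|$ is exponentially small. The moment bound in that lemma then gives the first claim.

The Kontorovich--Lebedev transform of $ye^{-\lambda y}$ is $L_\nu(\lambda)$. By (K2), $e^{-\lambda y_0}=y_0^{-1}\int_0^\infty e_\nu(y_0)L_\nu(\lambda)\,d\nu$. The part of this integral over $(0,N)$ equals $\int e^{-\lambda y}d\Gamma_N$. The rest is bounded by \eqref{eq:L} and Lemma~\ref{lem:bessel}(a).
\end{proof}

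\begin{lemma}\label{lem:pair}
For every $G_0$ and all $\delta,\epsilon>0$, there are priors $G_N^\pm$, lying in $\mathcal U_\delta$ for large $N$, such that
\begin{equation}\label{eq:sep}
\liminf_N\sqrt{2N}\,W\big(\Pi^\theta_{G_N^+},\Pi^\theta_{G_N^-}\big)\ge(\pi-\epsilon)\bar\sigma_{G_0}
\end{equation}
and $d_H(f_{G_N^+},f_{G_N^-})\le e^{-\pi N/2+o(N)}$. There is another pair in $\mathcal U_\delta$ satisfying \eqref{eq:sep} for which the laws of $(x,s^2,\sigma)$ are within Hellinger distance $e^{-N+o(N)}$.
\end{lemma}

\begin{proof}
By weak continuity of $\bar\sigma_G$, we may assume that $G_0=\sum_jp_j\delta_{(\theta_j,\sigma_j)}$ is finitely supported, with distinct $\theta_j$ and distinct $\sigma_j$.

\emph{Construction.} Let $g$ be a Schwartz probability density with $\mathcal Fg$ supported in $[-1,1]$. Fix a small $\eta>0$ and put $g_j(\theta)=\eta^{-1}g\{(\theta-\theta_j)/\eta\}$. Define $\tau_j>0$ and $t_j$ by
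\[
(1-\eta)\sigma_j^2\tau_j^2/2=y_0=(1+2\eta)N,\qquad t_j=\tau_j+1/\eta .
\]
Consider the interlaced lattice measures
\[
A_j^+=\frac{2\pi}{t_j}\sum_{l\text{ even}}g_j(l\pi/t_j)\,\delta_{l\pi/t_j},\qquad
A_j^-=\frac{2\pi}{t_j}\sum_{l\text{ odd}}g_j(l\pi/t_j)\,\delta_{l\pi/t_j}.
\]
By Poisson summation, their Fourier transforms are $\sum_l(\pm1)^l\mathcal Fg_j(t+lt_j)$. So they are probability measures whose characteristic functions agree for $|t|<\tau_j$. As $N\to\infty$, both converge weakly to $g_j(\theta)d\theta$, and each of their absolute moments stays bounded.

Let $\Gamma_{N,j}$ be the image of $\Gamma_N$ under $y\mapsto\sigma=(\eta\sigma_j^2+2y/\tau_j^2)^{1/2}$, and put
\[
\Xi=-\sum_jp_j(A_j^+-A_j^-)\otimes\Gamma_{N,j}.
\]
This measure has total mass zero. Its Jordan parts $\Xi^\pm$ therefore have a common mass $d_N$, which is exponentially small. Define
\[
G_N^\pm=\frac{\sum_jp_jA_j^\pm\otimes\delta_{\sigma_j}+\Xi^\pm+\eta G_*}{1+d_N+\eta}.
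\]
Both priors converge weakly to $G_\eta=(1+\eta)^{-1}(\sum_jp_j\,g_j\otimes\delta_{\sigma_j}+\eta G_*)$, and $G_\eta\to G_0$ as $\eta\to0$. Hence they lie in $\mathcal U_\delta$ for small $\eta$ and large $N$.

\emph{The marginals are close.} The difference of the priors is
\[
\Delta_N=(1+d_N+\eta)^{-1}\sum_jp_j(A_j^+-A_j^-)\otimes(\delta_{\sigma_j}-\Gamma_{N,j}).
\]
The $j$th term contributes to $\Phi_{\Delta_N}(t,w)$ only if $|t|\ge\tau_j$. In that case $\lambda=(t^2+|w|^2)/\tau_j^2\ge1$, and the contribution is at most
\[
2e^{-\eta\sigma_j^2(t^2+|w|^2)/2}\,\Big|e^{-\lambda y_0}-\int e^{-\lambda y}d\Gamma_N\Big|
\]
in absolute value. By Lemma~\ref{lem:hide}, the hypotheses of Lemma~\ref{lem:hell} hold with $\alpha=\pi/2$.

\emph{The posteriors are separated.} Choose Lipschitz functions $0\le\chi_j\le1$ with disjoint compact supports and $\chi_j(\theta_j)=1$, not depending on $\eta$ or $N$. We test against triangular waves, the extremal functions of the Bohr--Favard inequality:
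\[
h(\theta)=\sum_j\chi_j(\theta)\,t_j^{-1}\big\{\pi/2-\operatorname{dist}(t_j\theta,2\pi\mathbb Z)\big\}.
\]
Then $\|h\|_\infty=O(N^{-1/2})$, and $h$ has Lipschitz constant at most $1+o(1)$. Its $j$th summand equals $\pm\pi\chi_j/(2t_j)$ on the support of $A_j^\pm$. Hence
\[
\int h\,\ell(\cdot,\sigma_j)\,d(A_j^+-A_j^-)\ge\frac\pi2\int\Big\{\frac{\chi_j}{t_j}-\frac{1-\chi_j}{\min_it_i}\Big\}\ell(\cdot,\sigma_j)\,d(A_j^++A_j^-).
\]
We have $\sqrt{2N}/t_j\to\sigma_j\{(1-\eta)/(1+2\eta)\}^{1/2}$. Multiply the display by $\sqrt{2N}$, let $N\to\infty$, and then let $\eta\to0$. The right side tends to $\pi\sigma_j\ell(\theta_j,\sigma_j)$.

The contribution of $\Xi$ is exponentially small. Both normalizers $m_{G_N^\pm}$ tend to $m_{G_\eta}$, so replacing them by $m_{G_\eta}$ changes the posterior expectations of $h$ by $o(N^{-1/2})$. Finally, $\sum_jp_j\sigma_j\ell(\theta_j,\sigma_j)=m_{G_0}\bar\sigma_{G_0}$. This proves \eqref{eq:sep} for small $\eta$.

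\emph{Observed variances.} Let $Q$ be the standard Cauchy law, and take instead
\[
G_N^\pm=(1+\eta)^{-1}\sum_jp_j(A_j^\pm+\eta Q)\otimes\delta_{\sigma_j}.
\]
Membership in $\mathcal U_\delta$ and \eqref{eq:sep} follow as before. The law of $(\sigma,s^2)$ is the same under both priors. Given $\sigma=\sigma_j$, the two densities of $x$ are at least $c/(1+x^2)$. Their characteristic functions differ by at most
\[
2I(|t|\ge\tau_j)e^{-\sigma_j^2t^2/2}\le2e^{-N}e^{-\eta\sigma_j^2t^2/2}.
\]
The proof of Lemma~\ref{lem:hell}, applied in dimension one, gives the Hellinger bound.
\end{proof}

\subsection*{S4\quad Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mod}}

We use Le Cam's two-point inequality in the following form. Suppose the targets under two priors are at distance $\Delta$, and the laws of one observation are within Hellinger distance $\varepsilon$. Then the larger of the two risks of any estimator is at least
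\begin{equation}\label{eq:lecam}
\tfrac12\Delta\,(1-\sqrt n\,\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking marginals does not increase $W$. So it suffices to prove the lower bounds for $\Pi_G^\theta$ and the upper bounds for $\Pi_G$.

Apply \eqref{eq:lecam} to the first pair in Lemma~\ref{lem:pair}, with $N=(1+\epsilon)(\log n)/\pi$. Then $\sqrt n\,d_H\to0$, and the minimax risk is at least $\{1-o(1)\}(\pi-\epsilon)\bar\sigma_{G_0}/(2\sqrt{2N})$. Letting $\epsilon\to0$ gives the constant $(\pi/2)^{3/2}$. The second pair, with $N=(1+\epsilon)(\log n)/2$, gives the constant $\pi/2$ for $R_n^\circ$.

The upper bound for $R_n$ follows from Theorem~\ref{thm:upper} and the weak continuity of $m_G$ and $\bar\sigma_G$. For $R_n^\circ$, keep $N$, $b$ and $\rho$, but take $T^2=(1-\epsilon)\log n$. Replace \eqref{eq:qhat} by
\[
\hat q(z,v)=\frac1{2\pi n}\sum_{j=1}^n\ell(z,\sigma_j)J_b(v-\log\sigma_j)\int e^{it(x_j-z)+\sigma_j^2t^2/2}\kappa(\sigma_jt/T)\,dt .
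\]
This is unbiased for $q(z,v)$, and each summand is bounded by $CTb^{-1}e^{T^2/2}e^{-v}\Lambda(z,v)$. So \eqref{eq:R} holds again. Steps 2--4 use only \eqref{eq:R} and $T^2\asymp N$. They give the leading term $\gamma\bar\sigma_G/T$, and letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mod}]
Take $n=\lfloor\varepsilon^{-2}/\log(1/\varepsilon)\rfloor$. Then \eqref{eq:lecam} gives $\Omega_\varepsilon(\delta)\le\{2+o(1)\}R_n(\delta)$, and $\log n\sim2\log(1/\varepsilon)$. The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, use Lemma~\ref{lem:pair} with $N=(1+\epsilon)(2/\pi)\log(1/\varepsilon)$ and let $\epsilon\to0$.
\end{proof}

\subsection*{S5\quad Proof of Theorem~\ref{thm:conj}}

For $G\in\mathcal G_a$, the posterior density of $\theta$ is $q/m_G$, where
\begin{equation}\label{eq:q}
q(z)=\frac1{2\pi}\int_\R e^{-itz}\int e^{it\xi-a\sigma^2t^2/2}\,\ell(z,\sigma)\,dH\,dt .
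\end{equation}
Normalizing the positive part of an estimate $\hat q$ gives total variation error at most $\|\hat q-q\|_1/m_G$. Put $d=(k+1)/2$.

\paragraph{Part 1.}
Let $\zeta=(1+a)(1+z^2)t^2/4$. Then
\[
\varphi_{z,t}(y)=\Big(\frac2{1+z^2}\Big)^de^{-ry}(\zeta/y)^de^{-\zeta/y}.
\]
The integral defining $K_{i\nu}$ gives
\begin{equation}\label{eq:contour}
\varphi_{z,t}^\sharp(\nu)=\Big(\frac2{1+z^2}\Big)^d\frac{c_\nu}2\int_\R e^{i\nu u}\,\Upsilon\{\zeta(r+\cosh u)\}\,du,
\end{equation}
where
\[
\Upsilon(\lambda)=\int_0^\infty e^{-\lambda y-1/y}\frac{dy}{y^{d+1}}=\lambda^{d/2}\int_0^\infty e^{-\sqrt\lambda(y+1/y)}\frac{dy}{y^{d+1}}.
\]
The last expression is analytic off $(-\infty,0]$. Since $y+1/y\ge1+1/(2y)$, it satisfies $|\Upsilon(\lambda)|\le Ce^{-c|\lambda|^{1/2}}$ in the sector $|\arg\lambda|\le\pi/2+\beta$.

Let $u=v+i\vartheta$ with $0\le\vartheta<\pi/2+\beta$. We claim that $r+\cosh u$ is nonzero and lies in this sector. Its real part is positive if $\vartheta\le\pi/2$ or $v=0$. Otherwise its real part is at least $r(1-\cosh v)\ge-\sin\beta\,|\sinh v|$, while its imaginary part has modulus at least $\cos\beta\,|\sinh v|$. This proves the claim.

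Shift the contour in \eqref{eq:contour} to height $\vartheta$, and let $\vartheta\uparrow\pi/2+\beta$. As $c_\nu\le\sqrt\nu\,e^{\pi\nu/2}$, we obtain
\[
|\varphi_{z,t}^\sharp(\nu)|\le\frac{C\sqrt\nu\,e^{-\beta\nu}}{(1+z^2)^d}\int_\R\exp\Big[-c|t|\{(1+z^2)|\sinh v|\}^{1/2}\Big]dv .
\]
Because $|\sinh v|^{-1/2}$ is integrable,
\[
\int|\varphi_{z,t}^\sharp(\nu)|\,dt\le C(1+z^2)^{-d-1/2}\sqrt\nu\,e^{-\beta\nu}.
\]

The inner integral in \eqref{eq:q} is $\int e^{it\xi}\varphi_{z,t}\{(1+a)\sigma^2t^2/2\}\,dH$. By (K2) and part 1 of Theorem~\ref{thm:inv}, $q$ is given by the formula for $\hat q$ with $N=\infty$ and with the sample average replaced by its expectation. Hence
\[
\E\|\hat q-q\|_1\le\frac C{\sqrt n}\int_0^N(1+\nu)^{3/2}e^{(\pi/2-\beta)\nu}d\nu+C\int_N^\infty(1+\nu)^{3/2}e^{-\beta\nu}d\nu .
\]
For $N=(\log n)/\pi$, both terms are at most $C(\log n)^{3/2}n^{-\beta/\pi}$.

\paragraph{Part 2.}
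Let $N\to\infty$ be a free parameter. Choose $t_0>0$ with $2t_0|z|\le1$ for all $z\in\Theta_0$. Let $g$ be an even real Schwartz function such that $\mathcal Fg$ is positive for $t_0<|t|<2t_0$ and zero elsewhere. Let $\Gamma$ be the image of $N^{-3}e_N(y)\,dy$ under the map $y\mapsto\sigma$ defined by $(1+a)\sigma^2t_0^2/2=1+y$.

The measure $\Xi=g(\xi)d\xi\otimes\Gamma$ has total mass zero. By Lemma~\ref{lem:bessel}(b), its Jordan parts have a common mass $d_N=O(1/N)$, and its moments grow at most polynomially in $N$. Let $H_0$ be a mixing law for $G_0$. Let $H_*$ be the law of $(\xi,\sigma)$ when $(\xi,\sqrt{1+a}\,\sigma)\sim G_*$. With $\eta=\delta/2$, put
\[
H^\pm=\frac{H_0+\eta H_*+\Xi^\pm}{1+\eta+d_N}.
\]
For large $N$, the resulting priors $G^\pm\in\mathcal G_a$ are within total variation $\delta$ of $G_0$.

In the parameters $(\xi,\sqrt{1+a}\,\sigma)$ we have
\[
\Phi_\Xi(t,w)=N^{-3}\mathcal Fg(t)\,e^{-\lambda}L_N(\lambda),\qquad\lambda=(t^2+|w|^2)/t_0^2,
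\]
and $\lambda\ge1$ wherever $\mathcal Fg(t)\ne0$. By \eqref{eq:L} and Lemma~\ref{lem:hell}, applied to $(x,(1+a)s^2)$,
\begin{equation}\label{eq:close}
d_H(f_{G^+},f_{G^-})+|m_{G^+}-m_{G^-}|\le e^{-\pi N/2+o(N)}.
\end{equation}

We next compare the numerators $q_\pm$ in \eqref{eq:q}. Put $\zeta=(1+a)(1+z^2)t_0^2/4$. In the variable $y$, $\ell(z,\sigma)$ is a positive constant times
\[
(1+y)^{-d}e^{-\zeta/(1+y)}=\pi^{-d}\int_{\R^{k+1}}e^{-(1+y)|w|^2}\cos(2\sqrt\zeta\,w_1)\,dw .
\]
Also $a\sigma^2t^2/2=r(t/t_0)^2(1+y)$. Writing now $\lambda=r(t/t_0)^2+|w|^2$, we find
\begin{equation}\label{eq:diff}
q_+(z)-q_-(z)=\frac{b_N}{N^3}\int_\R\int_{\R^{k+1}}\mathcal Fg(t)\cos(tz)\cos(2\sqrt\zeta\,w_1)\,e^{-\lambda}L_N(\lambda)\,dw\,dt,
\end{equation}
where $b_N$ tends to a positive constant.

By (K3), $L_N$ is positive and decreasing on $(0,1]$, and $L_N(\lambda)=\exp\{-N\arcsin\lambda+o(N)\}$ there. Choose $r_1\in(r,1)$ so close to $r$ that both cosines in \eqref{eq:diff} are at least $1/2$ whenever $z\in\Theta_0$, $\mathcal Fg(t)>0$ and $\lambda\le r_1$. This is possible because then $|tz|\le1$ and $|w|^2\le r_1-r$.

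Fix $r_2\in(r,r_1)$. The region $\lambda\le r_2$ contributes at least $cL_N(r_2)$ to the double integral. The region $r_2<\lambda\le r_1$ contributes a nonnegative amount. By monotonicity and \eqref{eq:L}, the remaining region contributes at most $CL_N(r_1)=o\{L_N(r_2)\}$ in absolute value. Since $r_2$ can be arbitrarily close to $r$,
\[
\inf_{z\in\Theta_0}\{q_+(z)-q_-(z)\}\ge e^{-\beta N-o(N)}.
\]

The normalizers $m_{G^\pm}$ are bounded above and away from zero. By \eqref{eq:close} and $\beta<\pi/2$,
\[
\Pi^\theta_{G^+}(\Theta_0)-\Pi^\theta_{G^-}(\Theta_0)\ge e^{-\beta N-o(N)}.
\]
Apply \eqref{eq:lecam} with $N=(1+\epsilon)(\log n)/\pi$. As $\epsilon>0$ is arbitrary, part 2 follows.

\paragraph{Part 3.}
Take $T^2=(\log n)/(1+a)$ and
\[
\hat q(z)=\frac1{2\pi n}\sum_{j=1}^n\ell(z,\sigma_j)\int_{|t|\le T/\sigma_j}e^{it(x_j-z)+\sigma_j^2t^2/2}\,dt .
\]
We have $\sup_\sigma\ell(z,\sigma)/\sigma\le C(1+z^2)^{-d-1/2}$. By \eqref{eq:q}, the integrated bias is at most $Ce^{-aT^2/2}$. The integrated standard deviation is at most $Cn^{-1/2}e^{T^2/2}$. Both bounds equal $Cn^{-r/2}$. \qed

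\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Banerjee, T., Fu, L. J., James, G. M., Mukherjee, G. and Sun, W. (2020). Nonparametric empirical Bayes estimation on heterogeneous data. arXiv:2002.12586.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78, 1093--1125.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103.

DLMF. \emph{NIST Digital Library of Mathematical Functions}, Chapter 10.

Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 1602--1614.

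Gradshteyn, I. S. and Ryzhik, I. M. (2007). \emph{Table of Integrals, Series, and Products}, 7th ed. Academic Press.

Ho, S. C. (2025). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

McIntyre, J. and Stefanski, L. A. (2011). Density estimation with replicate heteroscedastic measurements. \emph{Ann. Inst. Statist. Math.} 63, 81--99.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 157--163.

Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.

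Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.

Yakubovich, S. B. (1996). \emph{Index Transforms}. World Scientific.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. \emph{Statist. Sinica} 7, 181--193.

Zhao, Z. and Sugasawa, S. (2026). Nonparametric $f$-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.

\endgroup
\end{document}
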